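\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{\textbf{Proof}}

\begin{document}

\begin{frontmatter}

\title{Stable recovery under coherence using one reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short geometric proof of the estimate of G\u avru\c ta, Zamani Eskandani and G\u avru\c ta for weighted $\ell_1$-minimization with noisy data. It consists in adding one coordinate to the space and reflecting one unit vector. The proof also lowers the factor $\sqrt{3-1/(2s-1)}$ in their estimate to $\sqrt{1+\mu}$, where $\mu$ is the coherence and $s$ the sparsity level. Both resulting constants are attained by the regular simplex.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Compressed sensing deals with the reconstruction of a vector with few significant entries from a small number of linear measurements (\cite{Candes}, \cite{Donoho}). An easily checked condition for success is that the coherence $\mu$ of the dictionary be small. Without noise, $\ell_1$-minimization finds every vector with at most $s$ nonzero entries if $\mu<1/(2s-1)$ (\cite{DonohoElad}, \cite{Gribonval}). Stability under noise was proved by D.L. Donoho, M. Elad and V.N. Temlyakov \cite{DET} for $\mu<1/(4s-1)$, and by T. Cai, L. Wang and G. Xu \cite{Cai} for $\mu<1/(2s-1)$, a range which cannot be enlarged. Versions for nearly sparse vectors can be found in \cite{Studer}, \cite{WangSu} and \cite{Li}. We are concerned with the explicit estimate of L. G\u avru\c ta, G. Zamani Eskandani and P. G\u avru\c ta \cite{Gavruta}, in which the dictionary need not be normalized.

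Let $f_1,\ldots,f_N$ be nonzero vectors in a real Hilbert space $\mathcal{H}$, and put $w_i=\|f_i\|$. Their \textit{synthesis operator} $T:\mathbb{R}^N\rightarrow\mathcal{H}$ and their \textit{coherence} are
$$Tc=\sum_{i=1}^Nc_if_i,\qquad \mu=\max_{i\neq j}\frac{|\langle f_i,f_j\rangle|}{w_iw_j}.$$
On $\mathbb{R}^N$ we use the weighted norms
$$\|c\|_{1,w}=\sum_{i=1}^N|c_i|w_i,\qquad \|c\|_{2,w}=\bigg(\sum_{i=1}^Nc_i^2w_i^2\bigg)^{1/2}.$$
For $S\subset\{1,\ldots,N\}$, the vector $c_S$ agrees with $c$ on $S$ and vanishes on the complement $S^c$. For an integer $s\geq1$, the vector $c_s$ keeps only the $s$ largest entries of $c$, and
$$e_0=\frac{\|c-c_s\|_{1,w}}{\sqrt{s}}.$$
The entries may be ranked with or without the weights, since our proof works for any choice of at most $s$ entries.

The main theorem of \cite{Gavruta} (Theorem 7 there) says that if $\mu<1/(2s-1)$ and $\|d\|_{1,w}\leq\|c\|_{1,w}$, then $v=d-c$ satisfies
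\begin{equation}\label{old}
\|v\|_{2,w}\leq\frac{\sqrt{3-\frac{1}{2s-1}}}{1-\mu(2s-1)}\|Tv\|+\frac{2\sqrt{\mu(1+\mu)s}}{1-\mu(2s-1)}e_0.
\end{equation}
Given data $y=Tc+z$ with $\|z\|\leq\varepsilon\leq\eta$, this controls the error made in estimating $c$ by a solution of
$$(P_{1,w})\qquad\min_{\tilde{c}\in\mathbb{R}^N}\|\tilde{c}\|_{1,w}\quad\text{subject to}\quad\|y-T\tilde{c}\|\leq\eta.$$

The proof in \cite{Gavruta} follows the method of \cite{Cai}, which is also used in \cite{Studer} and in \cite[Lemma 3]{WangZhang}. One estimates $\langle Tv,Tv_S\rangle$ from both sides, solves for $\|v_S\|_{2,w}$, and inserts the result into a second inequality for the whole of $v$. In this paper we bound $v$ in one stage, by testing it against a single unit vector of $\mathcal{H}\oplus\mathbb{R}$. This gives a stronger form of (\ref{old}), with almost no computation.

\section{Preliminary results}
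We give $\mathcal{H}\oplus\mathbb{R}$ the inner product $\langle(f,\alpha),(g,\beta)\rangle=\langle f,g\rangle+\alpha\beta$, and we define the \textit{lift} of $x\in\mathbb{R}^N$ by
$$\widehat{x}=\big(Tx,\sqrt{\mu}\,\|x\|_{1,w}\big)\in\mathcal{H}\oplus\mathbb{R}.$$
Adding a coordinate in order to shift inner products is a familiar device from the theory of spherical codes. Here it puts the usual lower coherence estimates (see \cite{DET}, \cite{Cai}, \cite{Gavruta}) in a geometric form.

\begin{lem}[Lifting Lemma]\label{lift}
For every $x\in\mathbb{R}^N$ and $S\subset\{1,\ldots,N\}$,
\begin{enumerate}[$(i)$]
\item $\|\widehat{x}\|^2\geq(1+\mu)\|x\|_{2,w}^2$;
\item $\langle\widehat{x},\widehat{x_S}\rangle\geq\|\widehat{x_S}\|^2$.
\end{enumerate}
\end{lem}
\begin{pf}
Put $g_i=(x_if_i,\sqrt{\mu}\,|x_i|w_i)$, so that $\widehat{x}=\sum_ig_i$ and $\widehat{x_S}=\sum_{i\in S}g_i$. We have $\|g_i\|^2=(1+\mu)x_i^2w_i^2$, and $\langle g_i,g_j\rangle\geq0$ by the definition of $\mu$. Both claims follow by expanding the left side and dropping nonnegative terms.\qed
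\end{pf}

The second lemma is the standard cone constraint (see, for example, \cite{Candes}).

\begin{lem}\label{cone}
If $\|d\|_{1,w}\leq\|c\|_{1,w}$ and $v=d-c$, then for every $S$,
$$\|v\|_{1,w}-2\|v_S\|_{1,w}\leq2\|c_{S^c}\|_{1,w}.$$
\end{lem}
\begin{pf}
The triangle inequality on $S$ and on $S^c$ gives
$$\|c\|_{1,w}\geq\|c+v\|_{1,w}\geq\|c_S\|_{1,w}-\|v_S\|_{1,w}+\|v_{S^c}\|_{1,w}-\|c_{S^c}\|_{1,w},$$
which is the claim after rearrangement.\qed
\end{pf}

\section{Main results}
\begin{thm}\label{main}
Suppose that $\mu<1/(2s-1)$. If $c,d\in\mathbb{R}^N$ satisfy $\|d\|_{1,w}\leq\|c\|_{1,w}$ and $v=d-c$, then
\begin{equation}\label{new}
\|v\|_{2,w}\leq\frac{\sqrt{1+\mu}}{1-\mu(2s-1)}\Big(\|Tv\|+2\sqrt{\mu s}\,e_0\Big).
\end{equation}
In particular, (\ref{old}) holds, because $1+\mu\leq2\leq3-\frac{1}{2s-1}$.
\end{thm}
\begin{pf}
Let $S$ be the set of indices kept in $c_s$, and put
$$a=\|v_S\|_{1,w},\qquad p=\widehat{v_S}=(Tv_S,\sqrt{\mu}\,a),\qquad\delta=2\sqrt{\mu}\,\|c_{S^c}\|_{1,w}=2\sqrt{\mu s}\,e_0.$$
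Reflecting $(0,1)$ in the hyperplane orthogonal to $p$, we get the unit vector
$$u=(h,\gamma):=(0,1)-\frac{2\sqrt{\mu}\,a}{\|p\|^2}\,p.$$
Its last coordinate is $\gamma=1-2\mu a^2/\|p\|^2$. Lemma \ref{lift}$(i)$ and the Cauchy--Schwarz inequality give $\|p\|^2\geq(1+\mu)a^2/s$, so
\begin{equation}\label{gamma}
\gamma\geq1-\frac{2\mu s}{1+\mu}=\frac{1-\mu(2s-1)}{1+\mu}>0.
\end{equation}
Lemma \ref{lift}$(ii)$ and Lemma \ref{cone} give
\begin{equation}\label{test}
\langle\widehat{v},u\rangle\leq\sqrt{\mu}\,\big(\|v\|_{1,w}-2a\big)\leq\delta.
\end{equation}
(If $p=0$, then $a=0$, and (\ref{gamma}) and (\ref{test}) hold with $u=(0,1)$.)

Write $\widehat{v}=(Tv,\ell)$. Then (\ref{test}) yields $0\leq\gamma\ell\leq\|h\|\|Tv\|+\delta$. By the triangle inequality in $\mathbb{R}^2$, and since $\gamma^2+\|h\|^2=1$,
$$\gamma\|\widehat{v}\|\leq\sqrt{\big(\gamma\|Tv\|\big)^2+\big(\|h\|\|Tv\|+\delta\big)^2}\leq\|Tv\|+\delta.$$
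Now (\ref{new}) follows from (\ref{gamma}) and $\|\widehat{v}\|\geq\sqrt{1+\mu}\,\|v\|_{2,w}$.\qed
\end{pf}

The recovery theorem \cite[Theorem 8]{Gavruta} follows in the usual way, with the same improvement.

\begin{thm}\label{recovery}
Suppose that $\mu<1/(2s-1)$ and $y=Tc+z$ with $\|z\|\leq\varepsilon\leq\eta$. Then every solution $c^*$ of $(P_{1,w})$ satisfies
$$\|c^*-c\|_{2,w}\leq\frac{\sqrt{1+\mu}}{1-\mu(2s-1)}\Big(\eta+\varepsilon+2\sqrt{\mu s}\,e_0\Big).$$
\end{thm}
\begin{pf}
The vector $c$ is feasible, so $\|c^*\|_{1,w}\leq\|c\|_{1,w}$. Apply Theorem \ref{main} with $d=c^*$, noting that $\|Tv\|\leq\|Tc^*-y\|+\|z\|\leq\eta+\varepsilon$.\qed
\end{pf}

\begin{rmk}
The assumption $\varepsilon\leq\eta$ is tacit in \cite{Gavruta}, and it cannot be dropped. Take three unit vectors in $\mathbb{R}^3$ with mutual inner products $-\mu$, where $0<\mu<1/2$, and let $s=1$, $c=0$, $\eta=0$, $z=T(1,1,1)$. As $T$ is invertible, $c^*=(1,1,1)$, whereas $\|z\|^2=3(1-2\mu)\rightarrow0$ when $\mu\rightarrow1/2$.
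\end{rmk}

\begin{rmk}
If $1/\mu$ is an integer, neither the coefficient of $\|Tv\|$ nor that of $e_0$ in (\ref{new}) can be lowered. Let $N>2s$ and let $f_1,\ldots,f_N\in\mathbb{R}^{N-1}$ be the unit vectors of a regular simplex, with mutual inner products $-\mu=-1/(N-1)$. All weights equal $1$, we have
$$\frac{\|Tv\|^2}{1+\mu}=\|v\|_2^2-\frac1N\Big(\sum_{i=1}^Nv_i\Big)^2,$$
and (\ref{new}) reads
$$\Big(1-\frac{2s}{N}\Big)\|v\|_2\leq\frac{\|Tv\|}{\sqrt{1+\mu}}+\frac{2\|c-c_s\|_1}{\sqrt{N}}.$$
Write $[\alpha;\beta]$ for the vector with $s$ entries $\alpha$ followed by $N-s$ entries $\beta$. In each of the following cases $\|c\|_1=\|d\|_1$, one term on the right vanishes, and equality holds.
\begin{enumerate}[$(i)$]
\item Let $c=[s-N;0]$ and $d=[0;s]$. Then $c=c_s$, $\|v\|_2^2=Ns(N-s)$ and $\sum_iv_i=2s(N-s)$, so $\|Tv\|^2/(1+\mu)=(1-2s/N)^2\|v\|_2^2$.
\item Let $c=[-1;-t]$ and $d=[0;1-t]$, with $t=\frac{N-2s}{2(N-s)}$. Then $v=[1;1]$, $Tv=0$, $\|v\|_2=\sqrt{N}$ and $2\|c-c_s\|_1=N-2s$.
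\end{enumerate}
\end{rmk}

We end by comparing the proofs. Ours shares with \cite{Gavruta} the cone constraint, the lower coherence estimates and the triangle inequality in the plane. The reflection is a classical tool, used for instance to prove Buzano's inequality \cite{Fujii}, but we have not seen it applied to this problem. It replaces the other steps of \cite{Gavruta}: the upper estimate of $\|Tv_S\|$, the intermediate bound for $\|v_S\|_{2,w}$, the second use of the cone constraint, the substitution into a quadratic inequality, and the maximization of the resulting constant by differentiation. For $s$-sparse $c$ and normalized $f_i$, Theorem \ref{recovery} also recovers the bound
$$\|c^*-c\|_2\leq\frac{\sqrt{3(1+\mu)}}{1-\mu(2s-1)}(\eta+\varepsilon)$$
of \cite{Cai}, and shows that the factor $\sqrt{3}$ can be removed.

\begin{thebibliography}{99}

\bibitem{Cai} T.T. Cai, L. Wang, G. Xu, Stable recovery of sparse signals and an oracle inequality, IEEE Trans. Inform. Theory 56 (2010) 3516--3522.

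\bibitem{Candes} E.J. Cand\`es, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Comm. Pure Appl. Math. 59 (2006) 1207--1223.

\bibitem{Donoho} D.L. Donoho, Compressed sensing, IEEE Trans. Inform. Theory 52 (2006) 1289--1306.

\bibitem{DonohoElad} D.L. Donoho, M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl. Acad. Sci. USA 100 (2003) 2197--2202.

\bibitem{DET} D.L. Donoho, M. Elad, V.N. Temlyakov, Stable recovery of sparse overcomplete representations in the presence of noise, IEEE Trans. Inform. Theory 52 (2006) 6--18.

\bibitem{Fujii} M. Fujii, F. Kubo, Buzano's inequality and bounds for roots of algebraic equations, Proc. Amer. Math. Soc. 117 (1993) 359--361.

\bibitem{Gavruta} L. G\u avru\c ta, G. Zamani Eskandani, P. G\u avru\c ta, Frames for compressed sensing using coherence, arXiv:1405.0391 (2014).

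\bibitem{Gribonval} R. Gribonval, M. Nielsen, Sparse representations in unions of bases, IEEE Trans. Inform. Theory 49 (2003) 3320--3325.

\bibitem{Li} P. Li, W. Chen, Signal recovery under mutual incoherence property and oracle inequalities, arXiv:1806.10799 (2018).

\bibitem{Studer} C. Studer, R.G. Baraniuk, Stable restoration and separation of approximately sparse signals, arXiv:1107.0420 (2011).

\bibitem{WangSu} S. Wang, L. Su, Recovery of high-dimensional sparse signals via $\ell_1$-minimization, J. Appl. Math. 2013 (2013), Article ID 636094.

\bibitem{WangZhang} W. Wang, F. Zhang, Z. Wang, J. Wang, Coherence-based performance guarantee of regularized $\ell_1$-norm minimization and beyond, arXiv:1812.03739 (2018).

\end{thebibliography}

\end{document}
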